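\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\step}[2]{\par\smallskip\noindent\textit{Step #1}\ \ \textbf{#2}\\}

\title[A \L ojasiewicz theorem for optimality systems]{A \L ojasiewicz theorem for optimality systems with tame time-dependent costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An infinite horizon problem with Lagrangian $\frac12|\dot\Phi|^2+Q(t,\Phi)$ is considered. The cost $Q$ is $C^1$ and tame: it is subanalytic in the state, with coefficients definable in an o-minimal structure. Its gradient grows at most polynomially in time. We prove that every bounded solution of the optimality system $\ddot\Phi=\nabla Q(t,\Phi)$ whose velocity is $O(t^{-\nu})$, for some $\nu>0$, has finite length. In particular, it converges. The solution need not be a minimizer, there is no damping, and $Q$ need not have a limit in time. If $Q$ is analytic, with coefficients that are constant or converge at a power rate, the condition $\dot\Phi\to0$ is enough. We also deduce that, for definable $c$ and $h$, the remainder $(\Phi-c)/h$ converges whenever it is bounded. The results apply to rotor balancing with any number of masses and with data varying tamely in time.
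\end{abstract}

\maketitle

\section{Introduction}

A balancing device moves a set of masses in order to cancel the imbalance of a rotor. One expects the masses to settle after a finite amount of travel. Gnuffi, Pighin and Sakamoto \cite{GPS} modelled the device by an infinite horizon control problem with a real analytic cost $Q\ge0$. Its optimality system is
\begin{equation}\label{auto}
\ddot\Phi=\nabla Q(\Phi),\qquad \dot\Phi(t)\to0 .
\end{equation}
By a \L ojasiewicz inequality, they showed that global minimizers approach the zero set of $Q$. Their general theorem on convergence to a point requires this set to be finite.

Three difficulties are left aside by this analysis. With three or more masses in one plane, the steady optima typically form a continuum. Numerical solvers return solutions of the optimality system, which may fail to be minimizers. Finally, the speed and the imbalance of a rotor change in time. In the present work we remove the three restrictions together. The last is the most serious: once $Q$ depends on time, there is no conserved energy, and there may be no steady state. Turnpike theorems based on hyperbolicity or on a coercive cost \cite{TZ,SZ,EGPZ} do not cover this situation.

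The model for our result is \L ojasiewicz's theorem that bounded trajectories of analytic gradient flows have finite length \cite{Loj}, together with its o-minimal version \cite{Kur}. Much finer properties of gradient trajectories are now known \cite{KMP,DJK}, including non-oscillation \cite{NO1,NO2}. For second order systems, convergence theorems of this type rely on a friction term and on one fixed potential \cite{HJ,BBJ}. See also \cite{CH}, and the finite length theorem of Wang and Yu \cite{WY} for a perturbed, time-dependent second order system with a fixed analytic potential. For frictionless autonomous systems, recent works establish instability and the existence of asymptotic motions \cite{Yuan,LD}. Our question concerns all motions that slow down. To our knowledge, their convergence was not known even for \eqref{auto}.

The proof builds a Lyapunov function from two vector fields. The first follows the level sets of $Q(t,\cdot)$ as time passes, and is almost contracting. The idea of a virial field whose derivative has a sign is due to Palamodov \cite{Pal}; see \cite{BP} for a discussion of his argument. We obtain such a field by solving the problem on $2^n$ points at a time and applying the Lipschitz selection theorems of \cite{FS,PR}. The filtration used in this step is modelled on Lipschitz stratifications \cite{Mos,Par}. The second field crosses the level sets and replaces the gradient inequality. Measuring levels by the length of a worst curve is an idea of Kurdyka \cite{Kur}.

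The manuscript is arranged as follows. Section \ref{sec:model} describes the model. In section \ref{sec:control} we state the results and prove the main one, Theorem \ref{main}. Its consequences are proved in section \ref{sec:cons}. The contracting field is constructed in the Appendix.

\section{The model}\label{sec:model}

Consider a rotor with several balancing planes. In plane $i$ the imbalance is $U_i(t)\in\R^2$. The $j$-th mass $m_{ij}$ of that plane lies at radius $r_{ij}$ and angle $\Phi_{ij}$. The state is $\Phi=(\Phi_{ij})\in\T^n=(\R/2\pi\mathbb Z)^n$, and the cost of the residual imbalance is
\begin{equation}\label{rotor}
Q(t,\Phi)=\frac{\beta(t)}2\sum_i\Big|U_i(t)+\sum_jm_{ij}r_{ij}(\cos\Phi_{ij},\sin\Phi_{ij})\Big|^2 .
\end{equation}
The weight $\beta(t)$ accounts for the angular speed. Two planes, two masses per plane and constant data give the model of \cite{GPS}.

We work in a wider class. Fix an o-minimal expansion of $\R_{\mathrm{an},\exp}$ (see \cite{vdD,DM}), to which the word \emph{definable} refers. For instance, functions built from powers, exponentials and logarithms are definable. A function $g(t,z)$ is called \emph{tame} if, for large $t$,
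\[
g(t,z)=F(b(t),z),
\]
with $F$ globally subanalytic and $b$ a definable curve.

Let $M$ be $\T^n$ or $\R^n$. A cost $Q(t,\cdot)$ on $M$ is tame if its restriction to every ball of $\R^n$ is tame. Finite sums $\sum a_i(t)Q_i(\Phi)$, with $a_i$ definable and $Q_i$ analytic, are tame. Hence so is \eqref{rotor}, when $\beta$ and the $U_i$ are definable.

\section{The control problem}\label{sec:control}

The control is the velocity $\dot\Phi$. Given a discount rate $\delta\ge0$, consider the functional
\[
\int_0^\infty e^{-\delta t}\Big[\frac12|\dot\Phi|^2+Q(t,\Phi)\Big]dt .
\]
An \emph{extremal} is a $C^2$ solution on a half-line of
\begin{equation}\label{EL}
\ddot\Phi=\delta\dot\Phi+\nabla Q(t,\Phi).
\end{equation}
Its adjoint state is $-e^{-\delta t}\dot\Phi$. On $\T^n$, every extremal is regarded as bounded.

\subsection{Statement of the main result}

\begin{theorem}\label{main}
Let $Q$ be tame and of class $C^1$, and let $\Phi$ be a bounded extremal. Assume that, for some $\nu>0$ and $N_0$, one of the following holds:
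\begin{itemize}
\item[(a)] $\delta=0$, $\nabla Q=O(t^{N_0})$ on bounded sets, and $\dot\Phi=O(t^{-\nu})$;
\item[(b)] $\delta>0$, $\nabla Q=O(e^{N_0t})$ on bounded sets, and $e^{-\delta t}\dot\Phi=O(e^{-\nu t})$.
\end{itemize}
Then $\int^\infty|\dot\Phi|\,dt<\infty$. In particular, $\Phi(t)$ converges as $t\to+\infty$.
\end{theorem}

When the data settle at a power rate, no rate has to be assumed for the velocity.

\begin{theorem}\label{trans}
Let $\delta=0$ and $Q(t,\Phi)=F(b(t),\Phi)$. Assume that $F$ is real analytic on $\R^l\times M$, that $b$ is definable, and that $b(t)=b_\infty+O(t^{-a})$ with $a>0$. Then every bounded extremal with $\dot\Phi\to0$ satisfies condition {\rm(a)}. It has finite length and converges to a critical point of $F(b_\infty,\cdot)$.
\end{theorem}

In particular, every solution of \eqref{auto} on $\T^n$ converges, for every analytic $Q$. The freedom in the time dependence also gives information at higher orders, even when $Q$ itself is autonomous.

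\begin{corollary}\label{orders}
Let $\Phi$ be as in Theorem \ref{main}\,{\rm(a)}, lifted to $\R^n$. Let $c(t)\in\R^n$ and $h(t)>0$ be definable. If $\Phi-c=O(h)$, then $(\Phi-c)/h$ converges.
\end{corollary}

Thus an expansion of $\Phi$ in powers, logarithms and exponentials can never be continued by a bounded oscillating multiple of such a function, like $t^{-7}\cos\log t$.

\begin{remark}
Theorem \ref{main} contains \L ojasiewicz's theorem. Let $f=\sum a_i(t)f_i(\Phi)$, with $f_i$ analytic and $a_i$ bounded and definable. A bounded solution of $\dot\Phi=-\nabla f$ solves \eqref{EL} with $\delta=1$ and $Q=\frac12|\nabla f|^2-\partial_tf+f$, and it satisfies (b).
\end{remark}

\begin{remark}
The value $\nu=0$ is not admissible: on $\T^1$, take $Q=0$ and $\Phi=t$ or $\Phi=e^{\delta t}$. Tameness in time is needed too, since $\Phi=\log t$ is an extremal for $Q=t^{-2}(1-\sin(\Phi-\log t))$ and $\delta=0$. Finally, Theorem \ref{trans} fails for $C^\infty$ costs. Indeed, a bounded nonconvergent gradient trajectory of a smooth function $f$ (see \cite{AMA}) solves \eqref{auto} with $Q=\frac12|\nabla f|^2$.
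\end{remark}

\subsection{General results}

In the proofs, time is denoted by $\tau$ and the time derivative by a prime. All statements are meant for large $\tau$, and the constants $C,c_0>0$ do not depend on $\tau$. We set $k=2^n$ and fix a closed ball $B\subset\R^n$ centered at $0$. In the periodic case we take $B\supset[-2\pi,2\pi]^n$.

A \emph{majorant} is a definable function $\psi(\tau)\ge\tau^{-2}$ which is integrable at infinity. We use four standard facts.

\begin{itemize}
\item[(F1)] A definable function of $\tau$ is eventually $C^2$ and monotone. If it is bounded, its derivative is integrable and tends to $0$. If $|\log|a||\le N\tau$, l'H\^opital's rule gives
\[
a'/a=\tau^{-1}\log|a|+o(1).
\]
For such $a$, every definable $\tilde a$ with $|\tilde a|\le|a|$ satisfies $|\tilde a'|\le(N+1)|a|$. A majorant decreases, and $\tau\psi\to0$.

\item[(F2)] Let $g(\pi,y)$ be definable and continuous in $y\in B$. Off a nowhere dense definable set of parameters $\pi$, the function $g$ is jointly continuous, and it is jointly $C^1$ near a dense set of points of each fiber \cite{vdD}. Continuous bounds for a derivative at these points therefore give Lipschitz bounds for all $y$. We read derivative bounds in this sense.

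\item[(F3)] Let $g(\tau,u)$, $u\in\R$, be tame. There are definable \emph{special levels} $u_1(\tau)<\dots<u_m(\tau)$ such that, on each complementary band, $g$ is $C^2$, has constant sign, and satisfies
\[
|\partial_ug|\le C|g|/d,\qquad d(\tau,u):=\min_i|u-u_i(\tau)|.
\]
This follows from the subanalytic preparation theorem \cite{Par,LR}. It remains true if more special levels are added.

\item[(F4)] Let $\eta>0$. A \emph{piece} of dimension $j$ is a set $\{x+g(x):x\in U\}$. Here $V$ is a $j$-dimensional subspace, $U\subset V$ is open, and $g:V\to V^\perp$ is $\eta$-Lipschitz and $C^1$ on $U$. Each member of a definable family of sets of dimension at most $j$ is the union of a set of smaller dimension and a bounded number of pieces, definably in the parameter. To see this, cut the set into graphs of small slope, and cut their bases into quasi-convex cells, whose constant depends only on $n$ \cite{KP}.
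\end{itemize}

\begin{lemma}\label{unif}
Let $P(\tau,z,s)$ be a definable property which stays true when $s>0$ increases. Suppose that for each definable curve $z(\tau)$ there is a majorant $\psi$ such that $P(\tau,z(\tau),\psi(\tau))$ holds. Then there is one majorant $\psi$ such that $P(\tau,z,\psi(\tau))$ holds for all large $\tau$ and all $z$.
\end{lemma}

\begin{proof}
Let $s(\tau,z)=\min\{1,\inf\{s:P(\tau,z,s)\}\}$. By definable choice, there is a curve with $s(\tau,z(\tau))\ge\frac12\sup_zs(\tau,z)$. If $\psi$ is its majorant, then $3\psi$ has the required property.
\end{proof}

The next two results are proved in the Appendix.

\begin{lemma}\label{select}
There is $\gamma=\gamma(n)$ with the following property, in any o-minimal structure on the real field. Let $L>0$ and $\epsilon,r\ge0$ be definable functions of a parameter $\pi$. Let $z,g\in\R^n$, $c\in\R$ and $\tilde r\ge0$ be definable functions of $(\pi,y)$, with $z$ bounded in $y\in B$. Suppose that for each $\pi$ and all $y_1,\dots,y_k\in B$ there are vectors $w_1,\dots,w_k$ with
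\begin{gather*}
|w_a-w_b|\le L|y_a-y_b|+\epsilon,\\
|w_a-z(y_a)|\le r,\qquad|g(y_a)\cdot w_a-c(y_a)|\le\tilde r(y_a).
\end{gather*}
Then there is a definable $w(\pi,y)$ with
\[
\Lip_yw\le\gamma L,\qquad|w-z|\le\gamma(r+\epsilon),\qquad|g\cdot w-c|\le\gamma(\tilde r+\epsilon|g|).
\]
\end{lemma}

\begin{proposition}\label{field}
Let $N\ge1$ and $0<\eta<\frac12$. Set $\sigma=e^{-\eta\tau}$ and $\varepsilon=e^{-N\tau}$. Let $G(\tau,y)$ be definable and $C^1$ in $y$ near $B$. Let $u_1,\dots,u_m$ be definable levels, with $|G|,|u_i|\le e^{N\tau}$. Let $c$ and $r_0,r_1\ge0$ be definable functions of $(\tau,y)$. Suppose that along each definable curve $y(\tau)\in B$,
\[
|\nabla G\cdot y'-c|\le r_0+\psi r_1
\]
for some majorant $\psi$. Then there are a majorant $\psi$ and a vector field $v(\tau,y)$ on $B$ such that
\begin{gather}
|v|+|\partial_\tau v|\le\psi,\qquad\Lip_yv\le C_0,\label{v1}\\
\big(v(\tau,y)-v(\tau,z)\big)\cdot(y-z)\le C_0\eta|y-z|^2,\label{v2}\\
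|\nabla G\cdot v-c|\le C_0\big(r_0+\psi r_1+\sigma\,d(\tau,G)+\tau\varepsilon(1+|\nabla G|)\big).\label{v3}
\end{gather}
The constant $C_0$ depends only on $n$ and $N$. If the data are periodic in $y$, then $v$ can be taken periodic.
\end{proposition}

\subsection{The steady problem}

We now study the level sets of the cost at frozen time. In the next Lemma, $p$ plays the role of the slope of the cost on the level $u$. The function $\varphi$ is a bounded coordinate on the levels, and $\alpha$ is the speed at which they drift.

\begin{lemma}\label{steady}
Let $G(\tau,y)$ be tame and $C^1$ near $B$, with $|G|\le e^{N\tau}$. There are special levels $-e^{N\tau}=u_1<\dots<u_m=e^{N\tau}$, definable functions $\varphi,p,\mu,\alpha$ of $(\tau,u)$ for $u_1\le u\le u_m$, and a field $w(\tau,u,y)$ defined where $d>0$, with the following properties.
\begin{enumerate}
\item $\varphi$ is bounded, and it is continuous and increasing in $u$. Where $d>0$ it is $C^2$, and $\mu=1/\partial_u\varphi$, $\alpha=-\partial_\tau\varphi/\partial_u\varphi$. On $u=u_i$ we have $p=\mu=0$ and $\alpha=u_i'$.
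\item We have
\begin{gather*}
p^2\le d\le C\mu,\qquad p\ge c_0\min\{d,\sqrt d\},\qquad p\le2\mu\le C(p+\tau p^2),\\
|\partial_u\log p|+|\partial_u\log\mu|\le C/d .
\end{gather*}
Moreover $\mu\le Cp$ where $d\le1$.
\item $|w|\le C/p$, $\Lip_yw\le C/p^2$ and $|\nabla G\cdot w-1|\le C|G-u|/p^2$.
\item Let $D=\partial_\tau+\alpha\partial_u$. There is a majorant $\psi$ such that
\[
|D\log p|+|D\log\mu|+p|Dw|\le C\qquad\text{where }p\ge\psi .
\]
\end{enumerate}
If $G$ is periodic in $y$, then $w$ can be taken periodic.
\end{lemma}

\begin{proof}
\step1{Gauges}
A \emph{gauge} is a function $p$ of the form
\[
\frac1p=\sum_l|\partial_uy^l|+\sum_i|u-u_i|^{-1/2}.
\]
Here the $y^l(\tau,u)$ are finitely many bounded tame functions, and the special levels are such that (F3) holds for all $y^l$ and $\partial_uy^l$. Adding functions or levels decreases $p$. Each gauge satisfies
\begin{equation}\label{gauge}
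d^{-1/2}\le1/p\le C(d^{-1}+d^{-1/2}).
\end{equation}

Let $g(\tau,u,z)\in[0,\infty]$ be tame. Suppose that for every tame $z(\tau,u)$ we have $g(\tau,u,z(\tau,u))\le C/p$, for some gauge and some constant. We claim that $\sup_zg$ obeys a bound of the same form.

First, suppose that the supremum is infinite on an interval of levels, of length $\lambda(\tau)>0$. Choose a tame $z$ with $g\ge\tau(\lambda^{-1}+\lambda^{-1/2})$ on this interval. For any gauge, the interval contains a point with $d\ge c_0\lambda$, and this contradicts \eqref{gauge}. Hence the supremum is finite off finitely many levels. A tame $z$ attaining half of it proves the claim.

\step2{Construction of $w$}
For $y_1,\dots,y_k\in B$, let $\Theta$ be the infimum of those $\theta>0$ for which there are vectors $w_a$ with
\begin{gather*}
|w_a|\le\min\{\theta,\theta^2\},\qquad|w_a-w_b|\le\theta^2|y_a-y_b|,\\
|\nabla G(\tau,y_a)\cdot w_a-1|\le\theta^2|G(\tau,y_a)-u| .
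\end{gather*}
If the $y_a$ are tame functions of $(\tau,u)$, take $w_a=\partial_uy_a$. Apply (F3) to the coordinates of $y_a$ and of $y_a-y_b$, and to $G(\tau,y_a)-u$. This gives $\Theta\le C/p$, for a gauge containing the coordinates of the $y_a$.

By Step 1, one gauge works for all $k$-tuples. Lemma \ref{select}, used in the subanalytic structure, yields a tame $w$ satisfying (3), and also $|w|\le C/p^2$. By (F2), after adding special levels, $w$ is continuous where $d>0$ and is $C^1$ on a dense part of each fiber.

Let $y(\tau,u)$ be tame, with values in the set where $w$ is $C^1$ in $(u,y)$. Then
\[
\partial_uw=\partial_u\big[w(\tau,u,y(\tau,u))\big]-D_yw\,\partial_uy .
\]
By (F3) and (3), both terms are at most $C/p^3$ for a smaller gauge. We apply Step 1 to $|\partial_uw|^{1/3}$ and obtain a gauge for which
\begin{equation}\label{wu}
|\partial_uw|\le C/p^3 .
\end{equation}
The previous bounds remain true. This gauge is fixed from now on.

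\step3{Proof of (1) and (2)}
Let $\varphi(\tau,u_1)=0$ and
\[
\partial_u\varphi=\sum_l|\partial_uy^l|+\sum_i\frac{|u-u_i|^{-1/2}+\tau^{-1}}{1+|u-u_i|}.
\]
On each band, $\varphi$ is a function of $\tau$ plus a signed sum of the functions $y^l$, $2\arctan|u-u_i|^{1/2}$ and $\tau^{-1}\log(1+|u-u_i|)$. Hence it is definable and bounded. We take (1) as the definition of $\mu$ and $\alpha$.

We have $\partial_u\varphi\le\min\{2/p,C/d\}$. If $d\le1$, then $\partial_u\varphi\ge c_0/p$. If $d\ge1$, then $\partial_u\varphi\ge1/(2\tau d)$ and $d\le Cp^2$. Together with \eqref{gauge} and (F3), this proves (2).

For later use, note that every definable curve $u(\tau)$ of levels satisfies
\begin{equation}\label{drift}
|u'-\alpha(\tau,u)|\le\psi\,\mu(\tau,u)
\end{equation}
for some majorant. Indeed, either $u=u_i$, or $u'-\alpha=\mu\,\frac d{d\tau}\varphi(\tau,u(\tau))$, and $\varphi$ is bounded.

\step4{Proof of (4)}
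Take a definable curve $(u(\tau),y(\tau))$ in the $C^1$ locus of $w$. Choose a majorant $\psi\ge|y'|$ satisfying \eqref{drift}, and suppose that $p\ge\psi$ along the curve. By (2), $|u'-\alpha|\le Cp^2$. Now
\[
Dw=\frac d{d\tau}w(\tau,u,y)-D_yw\,y'-(u'-\alpha)\partial_uw .
\]
Each term is at most $C/p$, by (F1), (3) and \eqref{wu}. In the same way $D\log p$ and $D\log\mu$ are bounded, by (F1) and (2). The constants do not depend on the curve, so Lemma \ref{unif} gives (4).

In the periodic case, let $\chi_0\ge0$ be a Lipschitz function supported in $[-2\pi,2\pi]^n$ whose $2\pi\mathbb Z^n$-translates sum to $1$. Replace $w$ by the sum of the translates of $\chi_0w$. Since $|w|\le C/p^2$, all the estimates persist.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
\step1{Change of time}
In case (a), set $\tau=\log t$ and $G=t^2Q$. In case (b), set $\tau=\delta t$ and $G=\delta^{-2}Q$. Subtract $G(\tau,0)$ from $G$, and write $y(\tau)=\Phi(t)$. With a new $\nu\in(0,\frac14)$ and some $N\ge4$, we have
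\begin{equation}\label{eq}
y''=y'+\nabla G(\tau,y),\quad|y'|\le Ce^{(1-\nu)\tau},\quad|G|+|\nabla G|\le e^{(N-2)\tau}.
\end{equation}
The last bound holds on $B$. If $M=\R^n$, we choose $B$ with the trajectory in its interior. We apply Lemma \ref{steady}, and omit the argument $\tau$ from $d,p,\mu,\alpha$.

Along a definable curve in $B$, estimate \eqref{drift} applies to the values of $G$. Hence Proposition \ref{field} applies with $c=\alpha(G)-\partial_\tau G$, $r_0=0$ and $r_1=\mu(G)$. We fix $\eta$ by $(C_0+1)\eta=\nu/4$. Since $d\le C\mu$, the resulting field satisfies
\begin{equation}\label{follow}
|\partial_\tau G+\nabla G\cdot v-\alpha(G)|\le C\psi\mu(G)+\psi^2 .
\end{equation}

\step2{The corrected energy}
Let $u,\tilde u$ be levels with $|u-\tilde u|\le e^{(2-3\nu/2)\tau}$. We claim that, for one majorant $\psi$,
\begin{equation}\label{two}
|\alpha(u)-\alpha(\tilde u)|\le(2-\nu)|u-\tilde u|+\psi\big(\mu(u)+\mu(\tilde u)\big)+\psi^2 .
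\end{equation}
For definable curves, (F1) gives $|u'-\tilde u'|\le(2-\nu)|u-\tilde u|+2e^{-\tau}$. The claim then follows from \eqref{drift} and Lemma \ref{unif}. From now on, $\psi$ is one majorant for which \eqref{v1}, \eqref{follow}, \eqref{two} and Lemma \ref{steady}\,(4) all hold.

We also have
\begin{equation}\label{mu}
\mu(u)\le C\big(\mu(\tilde u)+|u-\tilde u|^{1/2}+\tau|u-\tilde u|\big).
\end{equation}
Indeed, if $|u-\tilde u|\le d(\tilde u)/2$, then $\mu(u)\le C\mu(\tilde u)$. Otherwise $d(u)\le3|u-\tilde u|$, and we use $\mu\le C(\sqrt d+\tau d)$.

Along the trajectory, define the locally Lipschitz function
\[
E=G-\tfrac12|y'|^2+v\cdot y'.
\]
By \eqref{eq},
\[
|G-E|\le\tfrac12|y'|^2+\psi|y'|\le e^{(2-3\nu/2)\tau}.
\]
In particular, $E$ lies well inside $[u_1,u_m]$. Combining \eqref{follow}, \eqref{two} and \eqref{mu}, and using $\tau\psi\to0$, we get
\[
|\partial_\tau G+\nabla G\cdot v-\alpha(E)|\le(2-\nu+\eta)|G-E|+C\psi\big(\mu(E)+\psi\big).
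\]
On the other hand, almost everywhere,
\[
E'=\partial_\tau G+\nabla G\cdot v-|y'|^2+v\cdot y'+\Big(\frac d{d\tau}v(\tau,y)\Big)\cdot y'.
\]
By \eqref{v1} and \eqref{v2}, the last term lies between $-C_0|y'|^2-\psi|y'|$ and $C_0\eta|y'|^2+\psi|y'|$. Young's inequality and the choice of $\eta$ give
\begin{equation}\label{energy}
-C|y'|^2-R\le E'-\alpha(E)\le-\frac\nu4|y'|^2+R,
\end{equation}
where $R=C\psi\big(\mu(E)+\psi\big)$.

\step3{The Lyapunov function}
Set
\[
H(\tau,u)=\int_{u_1}^u\frac{ds}{\max\{\mu(s),\psi\}} .
\]
Since $\partial_uH\le\partial_u\varphi$, the function $H$ is bounded. The strip of levels splits into finitely many bands with $C^1$ boundaries. On each of them, $H$ differs from $\varphi$ or from $u/\psi$ by a function of $\tau$. The closed bands of the first kind avoid the special levels, and $\partial_uH$ is continuous. Hence $H$ is definable and $C^1$.

Along a definable curve $u(\tau)$,
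\[
DH=\frac d{d\tau}H(\tau,u)-(u'-\alpha)\partial_uH
\]
is integrable, by (F1) and \eqref{drift}. By Lemma \ref{unif}, $|DH|\le\psi_1$ everywhere, for some majorant $\psi_1$. Then \eqref{energy} gives
\[
\frac d{d\tau}H(\tau,E)\le\psi_1+C\psi-\frac\nu4\,W,\qquad W:=\frac{|y'|^2}{\max\{\mu(E),\psi\}} .
\]
Consequently,
\begin{equation}\label{lyap}
\int^\infty W\,d\tau<\infty\qquad\text{and}\qquad H(\tau,E(\tau))\ \text{has a limit }H_\infty .
\end{equation}

\step4{The speed dominates the slope}
We prove that there is $L>1$ with the following property. Let $\tau_0$ be large, and let $p_0,\mu_0$ be the values of $p,\mu$ at $(\tau_0,E(\tau_0))$. Then
\begin{equation}\label{speed}
p_0\ge L\psi(\tau_0)\quad\Longrightarrow\quad\frac{p_0^2}{\mu_0}\le CL\int_{\tau_0}^{\tau_0+1}W\,d\tau .
\end{equation}
In this step, the constants do not depend on $L$.

Let $I=[\tau_0,\tau_0+1]$. Let $\bar u$ solve $\bar u'=\alpha(\bar u)$ with $\bar u(\tau_0)=E(\tau_0)$, so that $\varphi(\tau,\bar u)$ is constant. If $L$ is large, Lemma \ref{steady}\,(4) shows that $\bar u$ exists on $I$, and that $p(\bar u)$, $\mu(\bar u)$ stay comparable to $p_0$, $\mu_0$. In particular $d(\bar u)\ge c_0p_0^2$. For $\tau_0$ large we also have $\psi(\mu_0+\psi)\le Cp_0^2/L$ on $I$.

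Let $\tau_1\in I$ be the largest time with $\int_{\tau_0}^{\tau_1}|y'|^2\le p_0^2/L$. As long as $|E-\bar u|\le d(\bar u)/2$, the function $\mu$ is comparable to $\mu_0$ between $\bar u$ and $E$. For such times in $[\tau_0,\tau_1]$, \eqref{energy} gives
\begin{equation}\label{track}
|E-\bar u|\le C\mu_0|\varphi(\tau,E)-\varphi(\tau,\bar u)|\le C\int_{\tau_0}^\tau|E'-\alpha(E)|\le\frac{Cp_0^2}L .
\end{equation}
For $L$ large, the right-hand side is less than $d(\bar u)/4$. By continuity, \eqref{track} holds on all of $[\tau_0,\tau_1]$.

Suppose that $\tau_1=\tau_0+1$. Then $\int_I|G-\bar u|\le Cp_0^2/L$. Write $w=w(\tau,\bar u(\tau),y(\tau))$. Let $\chi\ge0$ be a translate of a fixed smooth function, supported in $I$ and of integral $1$. Testing \eqref{eq} against $\chi w$, we find
\[
\int_I\chi\,\nabla G\cdot w=-\int_I\big((\chi w)'+\chi w\big)\cdot y'.
\]
By Lemma \ref{steady}\,(3), the left-hand side is at least $1-C/L$. By (3) and (4), the right-hand side is at most
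\[
C\int_I\Big(\frac{|y'|}{p_0}+\frac{|y'|^2}{p_0^2}\Big)\le\frac C{\sqrt L}.
\]
This is impossible for $L$ large. Hence $\int_{\tau_0}^{\tau_1}|y'|^2=p_0^2/L$. Since $\max\{\mu(E),\psi\}\le C\mu_0$ on $[\tau_0,\tau_1]$, we obtain \eqref{speed}.

\step5{Conclusion}
We integrate \eqref{speed} in $\tau_0$ and use \eqref{lyap}:
\begin{equation}\label{int}
\int_{\{p(E)\ge L\psi\}}\frac{p(E)^2}{\mu(E)}\,d\tau<\infty .
\end{equation}
If $d(E)$ were eventually bounded away from $0$, so would be $p(E)$. We would then have $p^2/\mu\ge c_0/\tau$, against \eqref{int}. Therefore $E-u_i\to0$ along a sequence of times, for some $i$.

For $|s|\le1$, let $\bar H(s)=\lim H(\tau,u_i+s)$, which exists by (F1). Since $\partial_uH\ge c_0$ where $d\le1$, the function $\bar H$ is strictly increasing. The sequence just found gives
\[
\bar H(-1)<\bar H(-\tfrac12)\le H_\infty\le\bar H(\tfrac12)<\bar H(1).
\]
Hence $|E-u_i|\le1$ for all large $\tau$, and so $\mu(E)\le Cp(E)$.

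Now \eqref{int} and the integrability of $\psi$ show that $p(E)$ is integrable. Thus $\max\{\mu(E),\psi\}$ is integrable too. Finally,
\[
2|y'|\le W+\max\{\mu(E),\psi\}.
\]
By \eqref{lyap}, $y$ has finite length, as required.
\end{proof}

\section{The transversality condition and higher orders}\label{sec:cons}

\begin{proof}[Proof of Theorem \ref{trans}]
\step1{A virial field}
By (F1), $\dot b=O(t^{-1-a})$. The energy $\frac12|\dot\Phi|^2-Q$ has derivative $-\partial_tQ$, so it equals $\mathcal E+O(t^{-a})$ for a constant $\mathcal E$. With $G=F(b_\infty,\cdot)+\mathcal E$,
\begin{equation}\label{pert}
\tfrac12|\dot\Phi|^2=G(\Phi)+O(t^{-a}),\qquad\ddot\Phi=\nabla G(\Phi)+O(t^{-a}).
\end{equation}
In particular, $G(\Phi(t))\to0$.

We apply Proposition \ref{field} to $G$, with $\tau$ now an auxiliary parameter. We take $N=9$, the single special level $0$, and
\[
c=\tau^{-1}G\log\max\{|G|,\varepsilon\},\qquad r_0=\eta|G|+\tau\varepsilon,\qquad r_1=0 .
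\]
The hypothesis holds by (F1). Fix $\eta$ small and write $q=e^{-\tau}$. For every small $q$, the Lipschitz field $V=-v(\tau,\cdot)$ satisfies
\begin{gather*}
|V|\le1,\qquad(V(y)-V(z))\cdot(y-z)\ge-\tfrac1{16}|y-z|^2,\\
\nabla G\cdot V\ge\tfrac34G\quad\text{on }\{q^8\le G\le q\}.
\end{gather*}

\step2{Power decay}
Let $\kappa=\min\{a,1\}/9$ and $q(T)=\sup_{t\ge T}G(\Phi(t))\ge0$. We claim that, for large $T$,
\begin{equation}\label{iter}
q(2T)\le\max\{q(T)^2,T^{-\kappa}\}.
\end{equation}
Suppose not, and put $q=q(T)$. Then $q>T^{-\kappa}$, and $G(\Phi(t_1))>q^2$ for some $t_1\ge2T$. Let $[t_0,t_2]$ be the largest interval in $[T,\infty)$ which contains $t_1$ and on which $G\ge q^8$. On it, the errors in \eqref{pert} are $o(G)$. Hence $|\dot\Phi|^2\le4G$ and $\frac d{dt}(V(\Phi)\cdot\dot\Phi)\ge G/4$. This gives
\[
\int_{t_0}^{t_2}G\,dt\le8\Big(\sqrt{G(\Phi(t_0))}+\sqrt{G(\Phi(t_2))}\Big).
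\]
It follows that $t_2-t_0\le q^{-8}<T$, so $t_0>T$. Thus $G=q^8$ at both ends, and the integral is at most $16q^4$. But $|\frac d{dt}G^{3/2}|\le CG$, whence $q^3-q^{12}\le Cq^4$. This is false for small $q$, which proves \eqref{iter}.

Iterating \eqref{iter}, we get $q(T)=O(T^{-\kappa})$. By \eqref{pert}, $\dot\Phi=O(t^{-\kappa/2})$, and Theorem \ref{main} applies. Then $\ddot\Phi$ has a limit. This limit vanishes because $\dot\Phi\to0$.
\end{proof}

Passing from finite length to the absence of oscillation by a rescaling is also the strategy of \cite{NO1} for gradient flows. Here the rescaling is the classical Liouville transformation.

\begin{proof}[Proof of Corollary \ref{orders}]
By Theorem \ref{main}, the lift of $\Phi$ converges. If $h$ does not tend to $0$, then $\Phi/h$ converges, and so does the bounded definable curve $c/h$.

Assume now that $h$ decreases to $0$. Then $c$ is bounded, and $\dot c,\dot h=O(1/t)$. Set
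\[
y=\frac{\Phi-c}h,\qquad s=\int_{t_0}^th^{-2}.
\]
After passing to the Pfaffian closure, which is o-minimal \cite{Spe}, the function $s(t)$ is definable. A computation gives $d^2y/ds^2=\nabla\widetilde Q(s,y)$, with
\[
\widetilde Q=h^2Q(t,c+hy)-h^3\ddot c\cdot y-\tfrac12h^3\ddot h|y|^2 .
\]
This cost is tame and $C^1$. Since $t\le Cs$, its gradient grows at most polynomially in $s$. We may assume $\nu\le\frac12$. As $s\le t/h^2$,
\[
\Big|\frac{dy}{ds}\Big|=|h(\dot\Phi-\dot c)-h\dot hy|\le Cht^{-\nu}\le Cs^{-\nu}.
\]
By Theorem \ref{main}, $y$ converges.
\end{proof}

\section{Conclusions and perspectives}

For tame costs whose gradient grows at most polynomially, any power decay of the control forces a bounded extremal to have finite length. For the rotor \eqref{rotor}, with definable data that are constant or converge at a power rate, the transversality condition alone is enough. The masses then settle after a finite amount of travel, whatever their number and whatever the geometry of the steady optima.

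Two questions are not answered here. The first is whether $\dot\Phi\to0$ suffices in Theorem \ref{main}\,(a) for all tame costs. The second is whether $\dot\Phi/|\dot\Phi|$ converges. Corollary \ref{orders} excludes oscillation at each definable scale that bounds the remainder, but it does not show that the exact size of the remainder is such a scale.

\appendix

\section{Proof of Lemma \ref{select}}

We use two theorems on set-valued maps from a pseudometric space to $\R^n$. In both, the constants depend only on $n$.
\begin{itemize}
\item Fefferman and Shvartsman \cite[Theorem 1.2]{FS}. Suppose that the values are nonempty compact convex sets, and that every subset of at most $2^n$ points has a $1$-Lipschitz selection. Then there is a $\gamma_1$-Lipschitz selection.
\item Parusi\'nski and Rainer \cite{PR}. Suppose that the space and the map are definable, that the values are affine subspaces, and that there is a $\lambda$-Lipschitz selection. Then there is a definable $\gamma_2\lambda$-Lipschitz selection.
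\end{itemize}

\begin{proof}[Proof of Lemma \ref{select}]
Replace each coordinate $w_a^l$ by $\min_b(w_b^l+L|y_a-y_b|)$. This moves it by at most $\epsilon$. We are reduced to $\epsilon=0$, with $\sqrt nL$, $r+\sqrt n\epsilon$ and $\tilde r+\sqrt n\epsilon|g|$ in place of $L$, $r$ and $\tilde r$.

Let $R(\pi)=L\operatorname{diam}B+r+\sup_y|z|$. Define the distance between $(\pi,y)$ and $(\pi',y')$ to be $L|y-y'|$ if $\pi=\pi'$, and $R(\pi)+R(\pi')$ otherwise. Assign the value $\R^n$ to these points. To each of them, attach two leaves:
\begin{itemize}
\item one at distance $r$, with value $\{z\}$;
\item if $g\ne0$, one at distance $\tilde r/|g|$, with value $\{w:g\cdot w=c\}$.
\end{itemize}
Distances to a leaf are measured through its base point. Where $g=0$, the last constraint holds automatically.

By hypothesis, any $k$ points of this definable space have a $1$-Lipschitz selection: at a leaf, take the point of its value nearest to $w_a$. Each selected vector has norm at most $R(\pi)$ plus the length of the leaf. We intersect the values with the corresponding closed balls and apply the first theorem. We then apply the second theorem to the affine values. The restriction of the selection to the base points is the required $w$.
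\end{proof}

\section{Proof of Proposition \ref{field}}

In this section, $C$ and $O(\cdot)$ depend only on $n$ and $N$. The threshold for large $\tau$ may depend on all the data. All constructions are definable in $\tau$, and we omit this variable. Set
\[
\ell(\rho)=\frac1\tau\log\frac1{\max\{\rho,\varepsilon\}},\qquad\rho_{ab}=|y_a-y_b| .
\]

\begin{proof}
\step1{The problem on $k$ points}
There is a majorant $\psi$ such that all $y_1,\dots,y_k\in B$ admit vectors $v_a$ with
\begin{gather}
|v_a|\le\psi,\qquad|\nabla G(y_a)\cdot v_a-c(y_a)|\le r_0(y_a)+\psi r_1(y_a),\label{k1}\\
|v_a-v_b+\ell(\rho_{ab})(y_a-y_b)|\le\eta\rho_{ab}+\tau\varepsilon .\label{k2}
\end{gather}
By Lemma \ref{unif}, it suffices to treat definable curves $y_a(\tau)$. We take $v_a=y_a'$, so that \eqref{k1} holds. If $\rho_{ab}\ge\varepsilon$, then \eqref{k2} follows from (F1), applied to $\rho_{ab}$ and to the bounded curve $(y_a-y_b)/\rho_{ab}$. If $\rho_{ab}\le\varepsilon$, the left-hand side of \eqref{k2} is $O(\varepsilon)$.

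These vectors are almost contracting, but Lemma \ref{select} only preserves Lipschitz bounds. We shall therefore subtract an explicit contracting field, so that only a small Lipschitz remainder has to be selected.

\step2{Free directions}
Given $y_1,\dots,y_k$, let $\Xi$ be the convex symmetric set of the tuples $(\xi_a)$ with
\[
|\xi_a|\le1,\qquad|\xi_a-\xi_b|\le\rho_{ab}+\varepsilon,\qquad|\nabla G(y_a)\cdot\xi_a|\le d(G(y_a))+\varepsilon .
\]
A vector $\zeta$ is \emph{free} at $z\in B$ if, for all $y_1,\dots,y_k\in B$, there is $\xi\in\Xi$ with $|\xi_a-\zeta|\le|y_a-z|+\varepsilon$ for all $a$.

We construct closed sets $B=X^n\supset\dots\supset X^0\supset X^{-1}=\varnothing$, with $\dim X^j\le j$. Each $X^j$ will be the union of $X^{j-1}$ and finitely many pieces $S$ of dimension $j$, with the following property:
\begin{equation}\label{free}
\begin{gathered}
\text{if }z\in S,\ R\in[\varepsilon,\sigma]\text{ and }\dist(z,X^{j-1})\ge R,\\
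\text{then each }\zeta\in T_zS\text{ with }|\zeta|\le\sigma^2R\text{ is free at }z .
\end{gathered}
\end{equation}

Decompose $X^j$ by (F4). For $j=0$ there is nothing to prove. Otherwise, fix a piece $S$ with base $U$, and a scale $s=\sigma^l$ with $l$ an integer, $1\le l\le N/\eta+1$. Let $\Omega\subset U$ be the set over which some tangent vector of length at most $\sigma s$ is not free.

For $x\in\Omega$, let $y_0(x)$ be the point of $S$ above $x$. Choose definably such a tangent vector $\zeta$, and points $y_1(x),\dots,y_k(x)$ showing that it is not free. Put $\Lambda(u)=\operatorname{sgn}(u)\log(1+|u|/\varepsilon)$. Consider the coordinates of the $y_a$, the images under $\Lambda$ of the coordinates of the $y_a-y_b$, and the functions $\Lambda(G(y_a)-u_i)$, for $0\le a,b\le k$. All these functions are $O(\tau)$.

At almost every $x$ in the interior of $\Omega$, one of them has gradient at least $1/(n\sigma s)$. Otherwise, differentiate the $y_a$ along the projection of $\zeta$ to the base. Since $\Lambda'(u)=1/(|u|+\varepsilon)$, the derivatives $\xi_a$ would form a tuple of $\Xi$ with $|\xi_a-\zeta|\le|y_a-y_0|+\varepsilon$, against the choice of the $y_a$.

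On each line, these functions have a bounded number of monotonicity intervals, uniformly in $\tau$. So the mean of the norms of their gradients over a ball of radius $s/4$ is at most a constant times $\tau/s$. As $\sigma\tau\to0$, the set $\Omega$ contains no such ball. Each point of $\Omega$ is thus within $s/4$ of the boundary $\partial\Omega$, which has dimension less than $j$.

Let $X^{j-1}$ be the closure of the union of the lower dimensional remainder from (F4) and of the graphs over all these boundaries. Choosing $s\in(\sigma R,R]$ gives \eqref{free}.

\step3{An explicit field}
List all the pieces as $S_1,\dots,S_K$, by nondecreasing dimension. They cover $B$, and $K$ does not depend on $\tau$. Let $P_i$ be the orthogonal projection onto the base space of $S_i$, and let $g_i$ be its graph map. Set $n_i(y)=y-P_iy-g_i(P_iy)$. Then
\[
Dn_i=I-P_i+O(\eta)\ \text{ a.e.},\qquad|n_i(y)|\le2\dist(y,S_i).
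\]
For $\rho\in[\varepsilon,\sigma]$, define $m_0^\rho=\sigma$ and
\begin{gather*}
m_i^\rho(y)=\max\big\{\rho,\min\{\sigma,\dist(y,S_1\cup\dots\cup S_i)\}\big\},\\
\lambda_i^\rho=\frac1\tau\log\frac{m^\rho_{i-1}}{m^\rho_i}\ge0,\qquad Z^\rho=\sum_i\lambda_i^\rho n_i,\qquad Z=Z^\varepsilon .
\end{gather*}
On $B$ we have $\sum_i\lambda_i^\rho=\ell(\rho)-\eta\le N$. If $\lambda_i^\rho>0$, then $\dist(y,S_i)\le m_i^\rho$, and so $|n_i|\le2m_i^\rho$. Also
\[
\lambda_i^\varepsilon-\lambda_i^\rho=\frac1\tau\log\frac{\min\{m_{i-1}^\varepsilon,\rho\}}{\min\{m_i^\varepsilon,\rho\}} .
\]
Since $2m\log(\rho/m)\le\rho$ and $|\nabla\log m_i^\rho|\le1/m_i^\rho$, we obtain
\[
|Z-Z^\rho|\le K\rho/\tau,\qquad DZ^\rho=\sum_i\lambda_i^\rho(I-P_i)+O(\eta+K/\tau)\ \text{ a.e.}
\]
For large $\tau$ we have $K/\tau\le\eta$. The matrices $I-P_i$ are nonnegative, and $Z^\sigma=0$. Hence
\begin{equation}\label{Z}
\begin{gathered}
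|Z|\le\eta\sigma,\qquad\Lip Z\le C,\\
(Z(y)-Z(z))\cdot(y-z)\ge-C\eta|y-z|^2 .
\end{gathered}
\end{equation}
Moreover, $\lambda_i^\rho$ varies by at most $2/\tau$ over a distance $\rho$. Therefore, when $\rho=|y-z|\in[\varepsilon,\sigma]$,
\begin{equation}\label{Z2}
Z(y)-Z(z)=\ell(\rho)(y-z)-\sum_i\lambda_i^\rho(y)P_i(y-z)+O(\eta\rho).
\end{equation}

\step4{Correction on $k$ points}
Fix $y_1,\dots,y_k$ and put $f_a=v_a+Z(y_a)$. We claim that for each pair $a,b$ there is $\xi^{ab}\in C\sigma\,\Xi$ with
\begin{equation}\label{pair}
|f_a-f_b+\xi^{ab}_a|\le C(\eta\rho_{ab}+\tau\varepsilon).
\end{equation}
If $\rho=\rho_{ab}\notin[\varepsilon,\sigma]$, then $\xi^{ab}=0$ works, by \eqref{k2} and \eqref{Z}. Otherwise, by \eqref{k2} and \eqref{Z2}, we need
\[
\xi^{ab}_a=\sum_i\lambda_iP_i(y_a-y_b)+O(\eta\rho),
\]
where $\lambda_i$ and $m_i$ stand for $\lambda_i^\rho(y_a)$ and $m_i^\rho(y_a)$.

If $S_i$ has dimension $j$, let $R_i=m_{i'}$, where $i'$ is the number of pieces of dimension less than $j$. We discard the indices with $m_i\ge\sigma^3R_i$. By telescoping, their total weight is at most $3\eta$ in each dimension.

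Let $i$ be a remaining index with $\lambda_i>0$. Then $R_i>\rho$, so $\dist(y_a,X^{j-1})\ge R_i$. There is $z\in S_i$ with $|z-y_a|\le2m_i\le R_i/2$. Choose $\zeta\in T_zS_i$ within $\eta\rho$ of $P_i(y_a-y_b)$, and set
\[
\theta=\frac{4\rho}{\sigma^2R_i}\le\frac{4\sigma\rho}{m_i}\le4\sigma .
\]
By \eqref{free} with $R=R_i/2$, the vector $\zeta/\theta$ is free at $z$. Hence there is $\xi^i\in\theta\,\Xi$ with
\[
|\xi^i_a-\zeta|\le\theta(2m_i+\varepsilon)\le12\sigma\rho .
\]
The tuple $\xi^{ab}=\sum\lambda_i\xi^i$ satisfies \eqref{pair}.

Now take a minimal spanning tree of $y_1,\dots,y_k$ and choose a root. Write each edge as $ab$, with $b$ the parent of $a$. For a vertex $l$, let $\hat\xi_l$ be the sum of $\xi_l^{ab}$ over the edges between $l$ and the root. For an edge $ab$,
\[
\hat\xi_a-\hat\xi_b=\xi_a^{ab}+O\big(\sigma(\rho_{ab}+\varepsilon)\big).
\]
Thus the vectors $w_a=f_a+\hat\xi_a$ satisfy
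\begin{equation}\label{small}
|w_a-w_b|\le C(\eta\rho_{ab}+\tau\varepsilon)
\end{equation}
on the edges. In a minimal spanning tree, no edge on the path between two vertices is longer than their distance. So \eqref{small} holds for all pairs. By the definition of $\Xi$, we also have
\begin{equation}\label{corr}
|\hat\xi_a|\le C\sigma,\qquad|\nabla G(y_a)\cdot\hat\xi_a|\le C\sigma\big(d(G(y_a))+\varepsilon\big).
\end{equation}

\step5{Conclusion}
We have $w_a-Z(y_a)=v_a+\hat\xi_a$. By \eqref{k1}, \eqref{small} and \eqref{corr}, Lemma \ref{select} applies with $L=C\eta$, $\epsilon=C\tau\varepsilon$, $z=Z$, $g=\nabla G$, and with $c+\nabla G\cdot Z$ in place of $c$. It gives a definable $C\eta$-Lipschitz field $w$.

Set $v=w-Z$. Then $|v|\le C\psi$ and \eqref{v3} holds. By \eqref{Z}, $\Lip v\le C$ and \eqref{v2} holds.

Along a definable curve in the $C^1$ locus of $v$,
\[
\partial_\tau v=\frac d{d\tau}v(\tau,y(\tau))-D_yv\,y'
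\]
is integrable, by (F1). Lemma \ref{unif} and (F2) give \eqref{v1}, with a larger majorant.

In the periodic case, we sum the translates of $\chi_0v$, as in Lemma \ref{steady}. The derivative of $\chi_0$ contributes $O(\psi)=o(1)$, so the estimates persist.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AMA} P.-A. Absil, R. Mahony and B. Andrews, \emph{Convergence of the iterates of descent methods for analytic cost functions}, SIAM J. Optim., 16 (2005).
\bibitem{BBJ} P. B\'egout, J. Bolte and M. A. Jendoubi, \emph{On damped second-order gradient systems}, arXiv:1411.8005.
\bibitem{BP} J. M. Burgos and M. Paternain, \emph{On the Lagrange--Dirichlet converse in dimension three}, arXiv:2208.01139.
\bibitem{CH} B. Choi and P.-K. Hung, \emph{Thom's gradient conjecture for nonlinear evolution equations}, arXiv:2405.17510.
\bibitem{DJK} T. Do, A. Jentzen and B. Kuckuck, \emph{On the gradient conjecture at infinity: finite spherical length for gradient trajectories of definable potentials}, arXiv:2610.29211.
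\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.
\bibitem{DM} L. van den Dries and C. Miller, \emph{Geometric categories and o-minimal structures}, Duke Math. J., 84 (1996).
\bibitem{EGPZ} C. Esteve-Yag\"ue, B. Geshkovski, D. Pighin and E. Zuazua, \emph{Turnpike in Lipschitz-nonlinear optimal control}, arXiv:2011.11091.
\bibitem{FS} C. Fefferman and P. Shvartsman, \emph{Sharp finiteness principles for Lipschitz selections}, Geom. Funct. Anal., 28 (2018); arXiv:1801.00325.
\bibitem{GPS} M. Gnuffi, D. Pighin and N. Sakamoto, \emph{Rotor imbalance suppression by optimal control}, arXiv:1907.11697.
\bibitem{HJ} A. Haraux and M. A. Jendoubi, \emph{Convergence of solutions of second-order gradient-like systems with analytic nonlinearities}, J. Differential Equations, 144 (1998).
\bibitem{Kur} K. Kurdyka, \emph{On gradients of functions definable in o-minimal structures}, Ann. Inst. Fourier, 48 (1998).
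\bibitem{KMP} K. Kurdyka, T. Mostowski and A. Parusi\'nski, \emph{Proof of the gradient conjecture of R. Thom}, Ann. of Math., 152 (2000).
\bibitem{KP} K. Kurdyka and A. Parusi\'nski, \emph{Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture}, Adv. Stud. Pure Math., 43 (2006).
\bibitem{LR} J.-M. Lion and J.-P. Rolin, \emph{Th\'eor\`eme de pr\'eparation pour les fonctions logarithmico-exponentielles}, Ann. Inst. Fourier, 47 (1997).
\bibitem{Loj} S. \L ojasiewicz, \emph{Sur les trajectoires du gradient d'une fonction analytique}, Seminari di Geometria 1982--1983, Bologna, 1984.
\bibitem{Mos} T. Mostowski, \emph{Lipschitz equisingularity}, Dissertationes Math., 243 (1985).
\bibitem{Pal} V. P. Palamodov, \emph{Stability of motion and algebraic geometry}, Amer. Math. Soc. Transl. Ser. 2, 168 (1995).
\bibitem{Par} A. Parusi\'nski, \emph{Lipschitz stratification of subanalytic sets}, Ann. Sci. \'Ecole Norm. Sup., 27 (1994).
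\bibitem{PR} A. Parusi\'nski and A. Rainer, \emph{Definable Lipschitz selections for affine-set valued maps}, arXiv:2306.09155.
\bibitem{SZ} N. Sakamoto and E. Zuazua, \emph{The turnpike property in nonlinear optimal control -- a geometric approach}, arXiv:1903.09069.
\bibitem{Spe} P. Speissegger, \emph{The Pfaffian closure of an o-minimal structure}, J. Reine Angew. Math., 508 (1999).
\bibitem{TZ} E. Tr\'elat and E. Zuazua, \emph{The turnpike property in finite-dimensional nonlinear optimal control}, J. Differential Equations, 258 (2015).
\bibitem{WY} Z. Wang and G. Yu, \emph{No infinite spin in the $n$-body problem in all dimensions}, arXiv:2609.33250.
\bibitem{Yuan} X. Yuan, \emph{Zero-energy asymptotic motions and Arnold's instability problem}, arXiv:2611.19880.
\bibitem{NO1} \emph{Non-oscillation of real analytic gradient trajectories}, arXiv:2612.21513.
\bibitem{NO2} \emph{Non-oscillation of gradient trajectories for definable potentials}, arXiv:2612.33902.
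\bibitem{LD} \emph{Resolution of the converse Lagrange--Dirichlet conjecture: stability classification for locally definable potentials}, arXiv:2612.37970.
\end{thebibliography}

\end{document}
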